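\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ao}{\alpha_\ast}

\begin{document}

\title{One Extra Feature Suffices:\\ an Elementary Tightness Proof for Sparse Naive Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse multinomial naive Bayes selects features by fitting two class distributions that differ in at most $k$ coordinates. Askari, d'Aspremont and El Ghaoui bounded its optimal log-likelihood $\phi(k)$ by the value $\psi(k)$ of a convex problem in one variable, and used the Shapley-Folkman theorem to show that $\psi(k-4)\le\phi(k)\le\psi(k)\le\phi(k+4)$. We give a short, self-contained proof of the stronger estimate $\phi(k)\le\psi(k)\le\phi(k+1)$. It uses the inequality $\log x\le x-1$, convexity on an interval, and an exchange of tied features. The proof also produces a primal point meeting the bound, and an example shows that the extra feature cannot be dispensed with for any $k\ge1$.
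\end{abstract}

\keywords{Sparsity, Naive Bayes, Convex Relaxation, Duality Gap, Exchange Argument.}

\maketitle

\section{Introduction}
A text classifier may have millions of features, of which only a few are informative. Naive Bayes is cheap enough to train at this scale, and it ignores every feature that has the same probability in both classes. One can therefore select features by maximizing the likelihood under a limit $k$ on the number of coordinates where the two class distributions differ.

This approach is due to Askari, d'Aspremont and El Ghaoui \cite{AAE20,AAE24}. For binary data the problem separates across features and is solved by sorting. For multinomial data the features are coupled, and these authors replace the optimal value $\phi(k)$ by a convex upper bound $\psi(k)$. Their main theorem \cite[Th.\,3.6]{AAE24} is the estimate
\begin{equation}\label{eq:old}
\psi(k-4)\le\phi(k)\le\psi(k)\le\phi(k+4),\qquad k\ge4.
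\end{equation}
Its proof forms a Lagrangian dual with three multipliers and reduces it to one variable. It then invokes the duality gap bound of \cite{AE76,ET99}, which rests on biconjugate functions and the Shapley-Folkman theorem. Primal points are obtained separately, from a bidual problem and a linear program. The present paper contributes the following.
\begin{itemize}
\item We prove \eqref{eq:old} from first principles, for all nonnegative data. No multipliers, minimax theorem, convex hulls or extreme points are needed.
\item The same proof lowers the shift from four features to one, which is optimal.
\item Given a minimizer of the relaxation, a primal point meeting the bound is found by sorting.
\end{itemize}

The argument has two steps. Proposition~\ref{prop:fixed} shows that $\phi(k)$ and $\psi(k)$ are the max-min and the min-max of one function of a set of $k$ features and a scalar $\alpha$. Lemma~\ref{lem:swap} then finds two sets, at most one swap apart, such that the first stays above the min-max value to the left of the optimal $\alpha$ and the second does so to the right. Their union stays above it everywhere.

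\paragraph{Related Work on Duality Gaps}
The bounds of \cite{AE76} have been refined in \cite{UB16,BT20}, and a recent geometric treatment is given in \cite{DX26}. For sparse problems with a data matrix of rank $r$, \cite{AAE21} matches the value of the relaxation with $k+r+2$ features. In the case of ridge regression, Yi and Li \cite{YL26} reduce this to $k+r-1$ by moving a relaxed solution along null directions of the data matrix. These arguments work with a solution of a convexified problem and control its fractional part, while the one below handles only subsets of features. We know of no earlier proof of \eqref{eq:old} that avoids Shapley-Folkman type arguments, and of no earlier statement with a shift of one.

\paragraph{Related Work on Exchange Arguments}
Walking by single swaps between two optimal solutions of a Lagrangian subproblem, and stopping where a slope changes sign, is a known technique in combinatorial optimization. Ravi and Goemans \cite{RG96} use it for spanning trees with a budget constraint. Lemma~\ref{lem:swap} applies this idea to sets of $k$ features, and keeps the union of the two sets where the walk stops. The relaxation $\psi$ and the primal formula \eqref{eq:theta} come from \cite[Th.\,3.2]{AAE24}, and \eqref{eq:logsum} is a case of the classical log-sum inequality.

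\section{Background on Naive Bayes}

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\Delta_m$ for the set of probability vectors in $\reals^m$. The number of nonzero entries of $z$ is $\|z\|_0$. For $I\subseteq[m]$ and $0\le k\le m$, we set
\[
z_I:=\sum_{i\in I}z_i,\qquad s_k(z):=\max_{|I|=k}z_I,
\]
so that $s_k(z)$ adds up the $k$ largest entries of $z$. Logarithms act entrywise, $\log0=-\infty$, and a term $a\log(\cdot)$ with $a=0$ is zero whatever its argument.

\subsection{Data Setup}
The data enter through two vectors $f^+,f^-\in\reals_+^m$, where $f_i^\pm$ is the total count of feature $i$ in class $\pm$. Counts may be zero and need not be integers. We put $g:=f^++f^-$ and $S:=\ones^\top g$. We assume $S>0$, since otherwise all the optimal values below are zero.

\subsection{Multinomial Naive Bayes}
The model assigns a distribution $\theta^\pm\in\Delta_m$ to each class. Up to a constant, its log-likelihood is
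\[
\cL(\theta^+,\theta^-):=f^{+\top}\log\theta^++f^{-\top}\log\theta^-.
\]
Such expressions are controlled by Gibbs' inequality: if $a\in\reals_+^d$ has sum $A$ and $p\in\Delta_d$, then
\begin{equation}\label{eq:gibbs}
\sum_j a_j\log p_j\le\sum_j a_j\log\frac{a_j}{A}.
\end{equation}
Indeed, $\log x\le x-1$ gives $\sum_{a_j>0}a_j\log(Ap_j/a_j)\le\sum_{a_j>0}(Ap_j-a_j)\le0$.

\section{Feature Selection with One Extra Feature}

\subsection{The Sparse Problem and its Relaxation}
For an integer $k\ge0$, the sparse training problem is
\begin{equation}\label{eq:smnb}\tag{SMNB}
\phi(k):=\max\left\{\cL(\theta^+,\theta^-)~:~\theta^\pm\in\Delta_m,\ \|\theta^+-\theta^-\|_0\le k\right\},
\end{equation}
so $\phi$ is nondecreasing. For $0\le k\le m$, the relaxation of \cite[Th.\,3.2]{AAE24} is
\begin{equation}\label{eq:usmnb}\tag{USMNB}
\psi(k):=C+\min_{\alpha\in[0,1]}s_k(h(\alpha)),
\end{equation}
where $C:=g^\top\log(g/S)$ and
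\[
h_i(\alpha):=f_i^+\log\frac{f_i^+}{g_i}+f_i^-\log\frac{f_i^-}{g_i}-f_i^+\log\alpha-f_i^-\log(1-\alpha),\qquad i\in[m].
\]
Each $h_i$ is nonnegative, by \eqref{eq:gibbs} with $p=(\alpha,1-\alpha)$. It is convex and continuous as a map from $[0,1]$ to $[0,+\infty]$, and finite on $(0,1)$.

\subsection{Upper bound}
We start with the case where the selected features are prescribed. Recall that $h_I=\sum_{i\in I}h_i$.

\begin{proposition}[Fixed support]\label{prop:fixed}
Let $I\subseteq[m]$. The maximum of $\cL$ over the pairs $\theta^\pm\in\Delta_m$ that agree outside $I$ equals $C+\min_{\alpha\in[0,1]}h_I(\alpha)$. It is attained at
\begin{equation}\label{eq:theta}
\theta_i^\pm=\frac{g_I}{f_I^\pm}\,\frac{f_i^\pm}{S}\quad\text{if $i\in I$ and $f_I^\pm>0$},
\qquad
\theta_i^\pm=\frac{g_i}{S}\quad\text{otherwise}.
\end{equation}
\end{proposition}

\begin{proof}
Take a pair that agrees outside $I$, let $\alpha\in(0,1)$, and form the mixture $\theta:=\alpha\theta^++(1-\alpha)\theta^-\in\Delta_m$. If $\theta_i^+=\theta_i^-$, feature $i$ contributes exactly $g_i\log\theta_i$ to $\cL$. Otherwise $i\in I$ and $\theta_i>0$, and \eqref{eq:gibbs} with $a=(f_i^+,f_i^-)$ and $p=(\alpha\theta_i^+,(1-\alpha)\theta_i^-)/\theta_i$ reads
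\begin{equation}\label{eq:logsum}
f_i^+\log\theta_i^++f_i^-\log\theta_i^-\le g_i\log\theta_i+h_i(\alpha).
\end{equation}
Summing over all features, using $h\ge0$, and applying \eqref{eq:gibbs} once more, we get
\[
\cL(\theta^+,\theta^-)\le g^\top\log\theta+h_I(\alpha)\le C+h_I(\alpha).
\]
By continuity, $\cL(\theta^+,\theta^-)\le C+h_I(\alpha)$ for every $\alpha\in[0,1]$.

It remains to see that the pair \eqref{eq:theta} gives equality for some $\alpha$. Both vectors coincide with $g/S$ outside $I$ and put mass $g_I/S$ on $I$, so they lie in $\Delta_m$. Choose $\alpha\in[0,1]$ with $f_I^+=\alpha g_I$, hence $f_I^-=(1-\alpha)g_I$. For $i\in I$,
\[
\theta_i^+=\frac{g_i}{S}\cdot\frac{f_i^+}{\alpha g_i}\quad\text{if }f_i^+>0,
\qquad
\theta_i^-=\frac{g_i}{S}\cdot\frac{f_i^-}{(1-\alpha)g_i}\quad\text{if }f_i^->0.
\]
So a feature $i\in I$ contributes $g_i\log(g_i/S)+h_i(\alpha)$, and a feature $i\notin I$ contributes $g_i\log(g_i/S)$. The total is $C+h_I(\alpha)$.
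\end{proof}

For $0\le k\le m$, a pair is feasible in \eqref{eq:smnb} exactly when it agrees outside some set of size $k$. Therefore
\begin{equation}\label{eq:maxmin}
\phi(k)=C+\max_{|I|=k}\ \min_{\alpha\in[0,1]}h_I(\alpha)
\ \le\ C+\min_{\alpha\in[0,1]}\ \max_{|I|=k}h_I(\alpha)=\psi(k).
\end{equation}

\subsection{Quality estimate}
The next lemma reverses the inequality in \eqref{eq:maxmin} at the price of one index. The particular form of $h$ plays no role in it.

\begin{lemma}[Exchange]\label{lem:swap}
Let $h_1,\ldots,h_m:[0,1]\to[0,+\infty]$ be convex, continuous, and finite on $(0,1)$. Let $0\le k\le m$ and $t:=\min_{\alpha\in[0,1]}s_k(h(\alpha))$. There is a set $J\subseteq[m]$ with $|J|\le k+1$ such that $h_J\ge t$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\ao$ be a minimizer. Call $I$ a \emph{top set} if $|I|=k$ and $h_I(\ao)=t$, that is, if $I$ indexes $k$ largest entries of $h(\ao)$. Call a top set \emph{left} if $h_I\ge t$ on $[0,\ao]$, and \emph{right} if $h_I\ge t$ on $[\ao,1]$.

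\emph{(a) Every top set is left or right.} A convex function that is less than $t$ at a point on each side of $\ao$ is also less than $t$ at $\ao$.

\emph{(b) There exist a left set $L$ and a right set $R$.} Suppose no top set is left. Then each top set $I$ has $h_I(\beta)<t$ for some $\beta<\ao$, hence $h_I<t$ on $[\beta,\ao)$ by convexity. Every other set $I$ of size $k$ has $h_I<t$ near $\ao$ by continuity. There are finitely many sets, so $s_k(h(\alpha))<t$ for $\alpha$ slightly smaller than $\ao$, a contradiction. The existence of $R$ is symmetric.

\emph{(c) Some left set and some right set are at most one swap apart.} Let $I\ne R$ be a top set, and pick $i\in I\setminus R$ and $j\in R\setminus I$. Since $R$ is a top set, $h_j(\ao)\ge h_i(\ao)$, so replacing $i$ by $j$ in $I$ gives a top set closer to $R$. We can thus walk from $L$ to $R$ through top sets, one swap at a time. Let $I$ be the last left set on the walk. Let $I'$ be the next set, or $I'=R$ if $I=R$. In both cases $I'$ is right, by (a) or by the choice of $R$.

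The set $J:=I\cup I'$ has at most $k+1$ elements. Since $h\ge0$, we have $h_J\ge h_I\ge t$ on $[0,\ao]$ and $h_J\ge h_{I'}\ge t$ on $[\ao,1]$.
\end{proof}

\begin{theorem}[Tightness up to one feature]\label{thm:main}
For $0\le k\le m$, the optimal values of \eqref{eq:smnb} and \eqref{eq:usmnb} satisfy
\begin{equation}\label{eq:new}
\phi(k)\le\psi(k)\le\phi(k+1).
\end{equation}
In particular, $\psi(k-4)\le\phi(k)\le\psi(k)\le\phi(k+4)$ for $4\le k\le m$.
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:maxmin}. For the second, apply Proposition~\ref{prop:fixed} to the set $J$ of Lemma~\ref{lem:swap}:
\[
\phi(k+1)\ge C+\min_{\alpha\in[0,1]}h_J(\alpha)\ge C+t=\psi(k).
\]
Since $\phi$ is nondecreasing, \eqref{eq:new} gives $\psi(k-4)\le\phi(k-3)\le\phi(k)$ and $\psi(k)\le\phi(k+1)\le\phi(k+4)$.
\end{proof}

This completes the proof of \eqref{eq:old}. The theorem also bounds the duality gap by the marginal value of a single feature, and hence by a fraction $1/k$ of the relaxed gain over the model with no features, whose value is $\phi(0)=C$. Ratio bounds for ridge regression are derived in a similar way in \cite{YL26}.

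\begin{corollary}\label{cor:gap}
For $1\le k\le m$,
\[
0\le\psi(k)-\phi(k)\le\psi(k)-\psi(k-1)\le\frac{\psi(k)-C}{k}.
\]
\end{corollary}

\begin{proof}
The first two inequalities follow from \eqref{eq:new}. Dropping the smallest of the $k$ largest entries of $z\ge0$ shows that $s_{k-1}(z)\ge(1-1/k)s_k(z)$. Taking $z=h(\alpha)$ and the infimum over $\alpha\in(0,1)$ gives $\psi(k-1)-C\ge(1-1/k)(\psi(k)-C)$, which is the third.
\end{proof}

\subsection{Primalization}
The proof above already supplies a primal point, namely \eqref{eq:theta} for the set $J$. We now make the choice of $J$ explicit. Let $1\le k\le m$. If $f^+=0$ or $f^-=0$, then $h$ vanishes at an endpoint of $[0,1]$, so $\psi(k)=C$ and $J=\emptyset$ works. Otherwise $s_k(h(\alpha))$ is infinite at both endpoints, so $\ao\in(0,1)$ and
\[
h_I'(\ao)=\frac{d_I}{\ao(1-\ao)},\qquad\text{where } d:=\ao g-f^+.
\]
By convexity, a top set $I$ is left if and only if $d_I\le0$, and right if and only if $d_I\ge0$. Algorithm~\ref{alg} carries out the walk by sliding a window over the tied features.

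\begin{algorithm}[h]
\caption{Primalization with One Extra Feature}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} nonzero $f^\pm\in\reals_+^m$, $k\in[m]$, and a minimizer $\ao$ of \eqref{eq:usmnb}.
\State Let $\lambda$ be the $k$th largest entry of $h(\ao)$. Put $K=\{i:h_i(\ao)>\lambda\}$ and $r=k-|K|$.
\State List the indices $j$ with $h_j(\ao)=\lambda$ as $j_1,\ldots,j_q$, in nondecreasing order of $d_j$.
\State With $I_\ell=K\cup\{j_\ell,\ldots,j_{\ell+r-1}\}$ for $1\le\ell\le q-r+1$, find the first $\ell$ such that $d_{I_\ell}\ge0$.
\State Put $J=I_\ell$ if $d_{I_\ell}=0$, and $J=I_{\ell-1}\cup I_\ell$ otherwise.
\State \textbf{Output:} the pair \eqref{eq:theta} for the set $J$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} returns $\theta^\pm\in\Delta_m$ with $\|\theta^+-\theta^-\|_0\le k+1$ and
\[
\phi(k)\le\psi(k)\le\cL(\theta^+,\theta^-)\le\phi(k+1).
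\]
If the top set at $\ao$ is unique, this pair solves \eqref{eq:smnb} and $\phi(k)=\psi(k)$.
\end{proposition}

\begin{proof}
The top sets consist of $K$ together with any $r$ of the indices $j_1,\ldots,j_q$. Among them, $I_1$ minimizes $d_I$ and $I_{q-r+1}$ maximizes it. Step (b) of Lemma~\ref{lem:swap} therefore gives $d_{I_1}\le0\le d_{I_{q-r+1}}$, so $\ell$ exists. If $d_{I_\ell}=0$, then $I_\ell$ is both left and right. Otherwise $\ell>1$, the set $I_{\ell-1}$ is left, and $I_\ell$ is right. In both cases $|J|\le k+1$ and $h_J\ge\psi(k)-C$ on $[0,1]$, and Proposition~\ref{prop:fixed} gives the bounds. If the top set is unique, then $q=r$ and $d_{I_1}=0$. Thus $|J|=k$, and the pair is feasible in \eqref{eq:smnb}.
\end{proof}

With a running sum for $d_{I_\ell}$, the algorithm takes $O(m\log m)$ operations. This count and Proposition~\ref{prop:alg} assume an exact minimizer $\ao$ and exact comparisons.

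\section{Example: Duality Gap}
We show that Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} are sharp for each $k\ge1$. Take $m=k+1$, with $(f_i^+,f_i^-)=(1,0)$ for $i\le k$ and $(f_m^+,f_m^-)=(M,M)$, where $M>0$. Then
\[
h_i(\alpha)=-\log\alpha\quad(i\le k),\qquad h_m(\alpha)=-M\log\big(4\alpha(1-\alpha)\big).
\]
The set $[k]$ has $h_{[k]}(1)=0$, every other set $I$ of size $k$ has $h_I(1/2)=(k-1)\log2$, and $h_{[m]}(1/2)=k\log2$. By \eqref{eq:maxmin} and \eqref{eq:new},
\[
\phi(k)-C\le(k-1)\log2,\qquad \psi(k)-C\le\phi(k+1)-C\le k\log2.
\]
A minimizer $\ao$ of \eqref{eq:usmnb} satisfies $h_m(\ao)\le\psi(k)-C\le k\log2$, which forces $\ao\to1/2$ as $M\to\infty$. On the other hand, $\psi(k)-C\ge h_{[k]}(\ao)=-k\log\ao$. Hence, as $M\to\infty$,
\[
\psi(k)-C\to k\log2,\qquad \phi(k+1)-C\to k\log2,\qquad \phi(k)-C\to(k-1)\log2,
\]
where the last limit uses Corollary~\ref{cor:gap} for the lower bound. The gap $\psi(k)-\phi(k)$ thus tends to $\log2$, while $\phi(k+1)-\psi(k)$ tends to zero. So $\phi(k+1)$ cannot be replaced by $\phi(k)$ in \eqref{eq:new}, and the factor $1/k$ in Corollary~\ref{cor:gap} cannot be lowered.

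\section{Conclusion}
Sparse multinomial naive Bayes and its relaxation differ only in the order of a maximum over supports and a minimum over an interval. Each side of the minimizer is covered by one support of size $k$, and the two supports can be chosen at most one swap apart. This proves the tightness theorem of Askari, d'Aspremont and El Ghaoui with the optimal shift of one feature, and yields the primal point at the same time.

\end{document}
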